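# The Holonomy of Minimum-Correction Second-Moment Matching: Dimension-Free Bounds and Sharp Small-Angle Asymptotics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the repeated use of minimum-correction second-moment matching, or equivalently the composition of optimal transport maps between centered Gaussians. A cycle of such corrections restores the second moments of a matrix but leaves it rotated. The isoholonomic problem asks for the least total correction that produces a given rotation. For real matrices and positive definite second moments, we determine this cost up to absolute constants. If $U$ and $V$ are invertible and have the same orientation, the least total correction $d$ leading from $U$ to $V$ satisfies
$$d^2\asymp\|V-U\|_F^2+\|VU^T-UV^T\|_*,$$
where $\|\cdot\|_*$ is the nuclear norm. The constants depend on neither the dimension nor the condition numbers. For a cycle $V=e^\Omega U$, with $\Omega$ skew-symmetric and $\|\Omega\|_2\le\pi$, this becomes $d^2\asymp\|\Omega G+G\Omega\|_*$ with $G=UU^T$. The ratio of the two sides tends to $\pi$ as the largest rotation angle tends to zero, again uniformly. We also obtain $d$ in closed form when the rotation acts in principal planes of $G$ by angles below $(1-1/\sqrt2)\pi$.

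## 1 Introduction

Let $U$ be a real $m\times n$ matrix of full column rank, whose rows may be thought of as an ensemble, and let $P=U^TU$ be its second-moment matrix. Given a symmetric positive definite (SPD) target $\tilde P$, the matrix nearest to $U$ in the Frobenius norm with second moments $\tilde P$ is $UA$, where $A$ is the unique SPD solution of $APA=\tilde P$ (Lin, 2020, theorem 2.1). The same $A$ is the optimal transport map between the corresponding Gaussians (Dowson and Landau, 1982; Olkin and Pukelsheim, 1982). The size of the correction is the Bures–Wasserstein distance between $P$ and $\tilde P$ (Bhatia et al., 2019).

This correction is chosen in order to avoid artificial changes to the ensemble (Ott et al., 2004; Lin, 2020). However, Lin (2020, eq. 2.15) points out that it is not transitive: two consecutive minimum corrections generally differ from the direct one by a rotation. We ask which rotations can accumulate in this way, and at what cost.

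Precisely, call $U_0,\dots,U_N$ a *chain* if $U_{k+1}=U_kA_k$ with every $A_k$ SPD. We want to evaluate
$$d(U,V)=\inf\Big\{\sum_{k=0}^{N-1}\|U_{k+1}-U_k\|_F:\ N\ge1,\ U=U_0,\dots,U_N=V\text{ is a chain}\Big\}.\tag{1.1}$$
A chain preserves the column space. After choosing an orthonormal basis of that space, we may therefore assume that $m=n$ and that all the matrices are invertible. Then $d(U,V)$ is finite exactly when $\det(UV)>0$ (Ballantine, 1968). The second moments return to their initial value exactly when $V=QU$ with $Q\in SO(n)$, and $Q$ is called the holonomy of the cycle.

Finding the shortest cycle with a given holonomy is the isoholonomic problem of Montgomery (1990). For loops of subspaces it has an exact solution (Tanimura et al., 2005; Hörnedal and Sönnerborn, 2023; Sönnerborn, 2024). For loops of covariance matrices the base space is not homogeneous, and its geometry degenerates near singular matrices. The relevant connection is the real form of that of Uhlmann (1986). It also describes how point masses reorient with zero angular momentum (Guichardet, 1984).

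The closest earlier work is Abdelgalil and Georgiou (2025). They formulate the problem for Gaussian optimal transport, show that every rotation occurs, and derive necessary conditions for optimality. Abdelgalil and Georgiou (2026) study which nonlinear maps can be reached. General sub-Riemannian theory gives the order of $d$ locally (Montgomery, 2002, ch. 2), but with constants and neighborhoods that depend on $n$ and $U$. We know of no earlier global estimate that is uniform in either.

Our main result, theorem 3.3, is that $d(U,V)^2$ is within absolute constant factors of
$$D(U,V)=\|V-U\|_F^2+\|\omega(U,V)\|_*,\qquad \omega(U,V)=VU^T-UV^T,\tag{1.2}$$
whenever $\det(UV)>0$. Theorem 3.4 identifies the sharp constant for cycles with small rotation angles, uniformly in $n$ and $U$.

In section 2 we derive lower bounds and solve the problem exactly for rotations in principal planes by moderate angles. In section 3 we construct short cycles and prove the two main theorems. Section 4 applies them to optimal transport and to ensemble corrections, and section 5 concludes. Throughout, $G=UU^T$, $\|\cdot\|_2$ is the spectral norm, and $|J|=(J^TJ)^{1/2}$. The letter $C$ denotes an absolute constant that may change from line to line.

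## 2 Theory of Repeated Minimum Correction

### 2.1 Horizontal Paths and the Area They Enclose

The form $\omega$ is bilinear and antisymmetric, and it satisfies
$$\begin{aligned}\|\omega(X,Y)\|_*&\le2\|X\|_F\|Y\|_F,\\ \omega(W,V)&=\omega(W,U)+\omega(U,V)+\omega(W-U,V-U).\end{aligned}\tag{2.1}$$
Call a piecewise smooth path $X(t)$ *horizontal* if $\omega(X,\dot X)=0$. For invertible $X$ this means $\dot X=XS$ with $S$ symmetric. Lengths are measured in the Frobenius norm. The polygon through the members of a chain is a horizontal path of invertible matrices.

For the converse we need a crude local estimate, which comes from the usual proof of Chow's theorem (Montgomery, 2002, ch. 2). In terms of matrix units, $E_{pq}-E_{qp}=[S,S']$ with $S=E_{pp}$ and $S'=E_{pq}+E_{qp}$. Let $c_{pq}(x)$ be the group commutator of $\exp(\sqrt{|x|}\,S)$ and $\exp(\operatorname{sign}(x)\sqrt{|x|}\,S')$. This is a $C^1$ function with derivative $E_{pq}-E_{qp}$ at zero.

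Apply the inverse function theorem to $e^{S_0}\prod_{p<q}c_{pq}(x_{pq})$, with $S_0$ symmetric. It gives constants $c_n,C_n>0$ such that
$$d(U,UA)\le C_n\|U\|_2\|A-I\|_2^{1/2}\quad\text{whenever }\|A-I\|_2\le c_n.\tag{2.2}$$

Now take a horizontal path of invertible matrices and approximate $S(t)$ by a step function. Each resulting arc $Xe^{tS}$ has a minimum correction as its chord, and (2.2) repairs the small endpoint error. Hence $d(U,V)$ is also the infimum of the lengths of horizontal paths of invertible matrices from $U$ to $V$.

The function $d$ is symmetric and satisfies the triangle inequality. It is unchanged when both arguments are multiplied, on the left or on the right, by the same orthogonal matrix. In particular, for skew-symmetric $\Omega$,
$$d(U,e^\Omega U)\le N\,d(U,e^{\Omega/N}U).\tag{2.3}$$

Define the area of a path from $U$ to $V$ by
$$\mathcal A(X)=\int\omega(X-U,\dot X)\,dt=\int\omega(X,\dot X)\,dt-\omega(U,V).\tag{2.4}$$
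A horizontal path thus has area $-\omega(U,V)$. Returning from $V$ to $U$ along the straight chord adds no area.

For a closed path of length $\ell$, we may replace $U$ in the first integral by the mean $X_0$ of the path. Parametrize it at constant speed on $[0,2\pi]$. Then (2.1), the Cauchy–Schwarz inequality and Wirtinger's inequality give
$$\|\mathcal A(X)\|_*\le2\int\|X-X_0\|_F\|\dot X\|_F\,dt\le2\int\|\dot X\|_F^2\,dt=\ell^2/\pi.$$
We have proved the following.

**Theorem 2.1 (Isoperimetric lower bound).** *For invertible $U$ and $V$,*
$$d(U,V)\ge\|V-U\|_F,\qquad d(U,V)\ge\sqrt{\pi\|\omega(U,V)\|_*}-\|V-U\|_F.\tag{2.5}$$
*Consequently $D(U,V)\le(1+4/\pi)\,d(U,V)^2\le3\,d(U,V)^2$.*

### 2.2 Analytic Expression for Rotations in Principal Planes

For cycles there is a second lower bound. We split the path along the eigenvectors of its holonomy, as Sönnerborn (2024) does for loops of subspaces. Write
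$$\psi(\vartheta)=\sqrt{|\vartheta|(2\pi-|\vartheta|)}\in[0,\pi],\qquad|\vartheta|\le\pi.$$

**Step 1.** Let $X$ be horizontal from $U$ to $QU$. Choose an orthonormal basis of $\mathbb C^n$ with $Q\xi_p=e^{i\theta_p}\xi_p$ and $|\theta_p|\le\pi$, and put $v_p=X^T\xi_p$. Then $v_p^*\dot v_p=\xi_p^*X\dot X^T\xi_p$ is real, and $v_p$ ends at $e^{-i\theta_p}$ times its initial value. Moreover, $\|\dot X\|_F^2=\sum_p|\dot v_p|^2$. By Minkowski's inequality, the squared length of $X$ is at least the sum of the squared lengths of the $v_p$.

**Step 2.** Fix one such curve $v$. Conjugating it if necessary, we may take its final phase to be $e^{i\vartheta}$ with $0\le\vartheta\le\pi$. We claim that its length is at least
$$2|v(0)|\sin(\psi(\vartheta)/2).\tag{2.6}$$
This is clear if $v$ passes through zero. Otherwise write $v=ru$ with $r=|v|$, so that $|\dot v|^2=\dot r^2+r^2|\dot u|^2$ and $u^*\dot u=0$.

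The length $\sigma$ of $u$ is known to be at least $\psi(\vartheta)$ (Hörnedal and Sönnerborn, 2023). For a short proof, parametrize $u$ at constant speed on $[0,1]$ and expand
$$u=\sum_kc_ke^{i\mu_kt},\qquad\mu_k=\vartheta+2\pi k.$$
We have $\sum|c_k|^2=1$ and $\sum\mu_k|c_k|^2=0$. Since $(\mu_k-\vartheta)(\mu_k-\vartheta+2\pi)\ge0$, it follows that $\sigma^2=\sum\mu_k^2|c_k|^2\ge\psi(\vartheta)^2$.

For $\vartheta>0$, consider the plane curve with radius $r$ whose polar angle is $\psi(\vartheta)/\sigma$ times the arclength of $u$. It is no longer than $v$, and the distance between its endpoints is (2.6). This proves the claim.

**Step 3.** We show that the bound is attained when $n=2$ and $\det U>0$. Identify a matrix with rows $r_1,r_2$ with $v=r_1+ir_2\in\mathbb C^2$. Rotation on the left becomes multiplication by $e^{i\vartheta}$, and a path is horizontal exactly when $v^*\dot v$ is real.

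The determinant is $\operatorname{Im}(\bar v_1v_2)$. In suitable unitary coordinates it equals $(|v_+|^2-|v_-|^2)/2$, and the initial point is $|v(0)|(\cos\gamma,\sin\gamma)$ with $0\le\gamma<\pi/4$. For $\vartheta<\pi$, define $\delta\in[0,\pi/4)$ by $\sin^2\delta=\vartheta/2\pi$, and set
$$u(t)=e^{i\vartheta t}\left[\cos\delta\begin{pmatrix}\cos(\gamma-\delta)\\ \sin(\gamma-\delta)\end{pmatrix}+e^{-2\pi it}\sin\delta\begin{pmatrix}-\sin(\gamma-\delta)\\ \cos(\gamma-\delta)\end{pmatrix}\right],$$
$$v(t)=|v(0)|\,\frac{\cos(\psi/2)}{\cos((t-\frac12)\psi)}\,u(t),\qquad\psi=\psi(\vartheta),\quad0\le t\le1.$$
Then $|u|=1$, $u^*\dot u=0$ and $|\dot u|=\psi$. The radial factor describes a straight chord in polar coordinates, so $v$ is horizontal and has length (2.6). Finally,
$$|u_-(t)|\le\sin(|\gamma-\delta|+\delta).$$
This is below $1/\sqrt2$ if $\delta<\pi/8$. The determinant therefore stays positive whenever
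$$\vartheta<\theta_*:=(1-1/\sqrt2)\pi\approx52.7^\circ.$$

Say that $Q$ *acts in principal planes* of $G$ if it rotates mutually orthogonal $G$-invariant planes $\mathcal P_k$ by angles $\vartheta_k\in[0,\pi]$ and fixes their orthogonal complement. By right invariance we may then take $U=G^{1/2}$, which is block diagonal. Running the paths of step 3 simultaneously, each at constant speed, attains the bound of steps 1 and 2. The three steps give the following theorem.

**Theorem 2.2 (Exact cost in principal planes).** *For every invertible $U$ and every $Q\in SO(n)$,*
$$d(U,QU)^2\ge4\sum_{p=1}^n(\xi_p^*G\xi_p)\sin^2\frac{\psi(\theta_p)}2.$$
*If $Q$ acts in principal planes of $G$ by angles $\vartheta_k<\theta_*$, then equality holds:*
$$d(U,QU)^2=4\sum_k\operatorname{tr}(G|_{\mathcal P_k})\,\sin^2\Big(\tfrac12\sqrt{\vartheta_k(2\pi-\vartheta_k)}\Big).\tag{2.7}$$

**Remark 1.** When $P=I$, every rotation acts in principal planes.

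**Remark 2.** If horizontal paths may cross singular matrices, the restriction $\vartheta_k<\theta_*$ can be dropped. Steps 1 and 2 do not use invertibility, and a plane with $\vartheta_k=\pi$ is handled by the straight segment through zero.

### 2.3 The Angular Momentum of a Rotation

For a general rotation $e^\Omega$, the relevant quantity is
$$J=\Omega G+G\Omega=\omega(U,\Omega U).\tag{2.8}$$
This is the angular momentum of the columns of $U$ under the rigid motion generated by $\Omega$.

**Lemma 2.3 (Comparison estimates).** *Let $U$ be invertible, $\Omega$ skew-symmetric, $\theta=\|\Omega\|_2$ and $V=e^\Omega U$. Then:*

(a) $\|V-U\|_F^2\le\|\Omega U\|_F^2\le\frac12\theta\|J\|_*$.

(b) $\|\omega(U,V)-J\|_*\le\theta\|J\|_*$.

(c) $\theta\le\frac12\|U^{-1}JU^{-T}\|_2$.

(d) *If $\theta\le\pi$, then $\|J\|_*\le C\,D(U,V)$.*

*Proof.* For (a), the arc $e^{s\Omega}U$, $0\le s\le1$, has length $\|\Omega U\|_F$, and $2\|\Omega U\|_F^2=\operatorname{tr}(\Omega^TJ)$.

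Part (b) follows from
$$\omega(U,V)=e^\Omega G-Ge^{-\Omega}=\int_0^1e^{s\Omega}Je^{(s-1)\Omega}\,ds.$$

For (c), write $J=UBU^T$. Solving (2.8) gives $\Omega=\int_0^\infty e^{-sG}UBU^Te^{-sG}\,ds$. Since $\int_0^\infty|U^Te^{-sG}x|^2ds=|x|^2/2$, the Cauchy–Schwarz inequality gives $|x^T\Omega y|\le\frac12\|B\|_2|x||y|$.

For (d), work in a unitary basis in which $\Omega=\operatorname{diag}(i\theta_p)$, and put $x_{pq}=\theta_p+\theta_q$. The matrices $J$ and $M=e^{-\Omega/2}\omega(U,V)e^{\Omega/2}$ have entries
$$J_{pq}=ix_{pq}G_{pq},\qquad M_{pq}=2i\sin(x_{pq}/2)\,G_{pq}.$$
Fix a smooth compactly supported function $\mu(x)=\int\hat\mu(s)e^{isx}ds$ that equals $x/(2\sin(x/2))$ for $|x|\le3\pi/2$. Then
$$\tilde J=\int\hat\mu(s)\,e^{s\Omega}Me^{s\Omega}\,ds$$
has nuclear norm at most $C\|\omega(U,V)\|_*$. Its entries agree with those of $J$ unless both $|\theta_p|$ and $|\theta_q|$ exceed $\pi/2$.

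Let $\Pi$ project onto the indices with $|\theta_p|>\pi/2$. Then $J=\tilde J-\Pi\tilde J\Pi+\Pi J\Pi$, and
$$\|\Pi J\Pi\|_*\le2\pi\operatorname{tr}(\Pi G)\le\pi\sum_p|e^{i\theta_p}-1|^2G_{pp}=\pi\|V-U\|_F^2.\qquad\square$$

## 3 Construction of Short Cycles

### 3.1 General Strategy

By (2.4) and lemma 2.3(b), a cycle with a small holonomy $e^\Omega$ must enclose an area close to $-J$. It is not automatic that a squared length of order $\|J\|_*$ suffices. In the problem of Brockett (1982), where a single vector sweeps out the area, different planes need different frequencies. The cost there is proportional to $\sum_kk\lambda_k$, where $\pm i\lambda_k$ are the eigenvalues of the area in decreasing order of size.

In our problem, a complex symmetric square root lets all planes share one frequency. The difficulty is that the resulting loop may be much larger than the small singular values of $U$. We therefore first inflate $U$ in selected directions. We then traverse the loop, and correct the remaining error recursively, in the spirit of the Solovay–Kitaev algorithm (Dawson and Nielsen, 2006).

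### 3.2 Inflation and Single-Frequency Loops

The inflation below resembles the construction of dominating weights by Rubio de Francia (1984).

**Lemma 3.1 (Inflation).** *Let $U$ be invertible, $\Omega$ skew-symmetric, $\theta=\|\Omega\|_2$ and $j=\|J\|_*$. Let $a>0$ and $b\ge0$ satisfy $a\theta\le1/8$ and $b\theta\le1/2$, and put $h=(2a+b^2\theta)j$. There is an invertible $U'$, with $G'=U'U'^T\succeq G$ and $\operatorname{tr}(G'-G)\le h$, such that*
$$d(U,e^\Omega U)\le2\sqrt h+d(U',e^\Omega U').\tag{3.1}$$
*Moreover, with $J'=\Omega G'+G'\Omega$, $j'=\|J'\|_*$ and*
$$H=\frac1{2\pi}\,U'^{-1}\big(|J'|+iJ'\big)U'^{-T},\tag{3.2}$$
*we have*
$$j'\le j+2\theta h,\qquad0\preceq H\preceq\frac{I}{\pi a},\qquad b\,\|H-\bar H\|_2\le1.\tag{3.3}$$

*Proof.* On the real positive semidefinite matrices $K$ of trace at most $h$, consider the continuous map
$$K\mapsto a\,\big|\Omega(G+K)+(G+K)\Omega\big|+b^2\,\Omega(G+K)\Omega^T.$$
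Its values are positive semidefinite. By lemma 2.3(a), their trace is at most
$$a(j+2\theta h)+b^2(\theta j/2+\theta^2h)\le h.$$
Brouwer's theorem gives a fixed point $K$. Set $A=(I+U^{-1}KU^{-T})^{1/2}$ and $U'=UA$, so that $G'=G+K$. Since $A\succeq I$,
$$\|U'-U\|_F^2=\operatorname{tr}U(A-I)^2U^T\le\operatorname{tr}U(A^2-I)U^T\le h.$$
Both $U\to U'$ and $e^\Omega U'\to e^\Omega U$ are minimum corrections of this size. This proves (3.1), and the bound on $j'$ is immediate.

The Hermitian matrix $iJ'$ has absolute value $|J'|$, and the fixed-point equation gives $a|J'|\preceq G'$. These facts prove the bounds on $H$.

The fixed-point equation also gives $b^2\Omega G'\Omega^T\preceq G'$. Thus $T=U'^{-1}\Omega U'$ satisfies $b\|T\|_2\le1$. The last claim follows from $H-\bar H=\frac i\pi(T-T^T)$. $\square$

Note that (3.2) implies
$$2\pi\operatorname{tr}(U'HU'^T)=j',\qquad2\pi\,U'(\operatorname{Im}H)U'^T=J',\tag{3.4}$$
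where real and imaginary parts are taken entrywise. Note also that every positive semidefinite Hermitian matrix $\Gamma\Lambda\Gamma^*$, with $\Gamma$ unitary and $\Lambda$ diagonal, equals $Z\bar Z$ for $Z=\Gamma\Lambda^{1/2}\Gamma^T$. This $Z$ is complex symmetric and has the same range. We call it a *symmetric root*.

**Lemma 3.2 (Single-frequency loop).** *Let $U,\Omega,\theta,J$ be as in lemma 2.3. Let $Z$ be complex symmetric, and put*
$$B=\operatorname{Im}(Z\bar Z),\qquad\beta=\|B\|_2,\qquad\alpha=\|UZ\|_F.$$
*Assume that $\beta\le1$ and that $S(t)=\operatorname{Re}((1-e^{it})Z)\succeq-\frac12I$ for all $t$. Then there is $R\in SO(n)$ such that*
$$d(U,RU)\le\sqrt2\,\pi\alpha,\qquad\|R-I\|_2\le8\pi\beta,\tag{3.5}$$
$$D(RU,e^\Omega U)\le\|J-2\pi UBU^T\|_*+C\big(\sqrt\beta\,\alpha^2+\theta\|J\|_*\big).\tag{3.6}$$

*Proof.* Write $Z=S_1+iS_2$. Then $S(t)=(1-\cos t)S_1+(\sin t)S_2$ and $B=-[S_1,S_2]$. The path
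$$X(t)=U(I+S(t)),\qquad0\le t\le2\pi,$$
is closed and consists of invertible matrices. It satisfies $\|\dot X\|_F\le\alpha$ and $\int\|\dot X\|_F^2\,dt=\pi\alpha^2$, so its length is at most $\sqrt2\,\pi\alpha$. Furthermore,
$$\omega(X,\dot X)=U[\dot S,S]U^T=-(1-\cos t)\,UBU^T,\qquad\mathcal A(X)=-2\pi UBU^T.$$

To make the path horizontal, let $\Xi(t)$ be the skew-symmetric solution of
$$\Xi XX^T+XX^T\Xi=(1-\cos t)\,UBU^T.$$
Solve $\dot R=R\,\Xi$ with $R(0)=I$, and put $Y=RX$. Then $\dot Y=R(\Xi X+\dot X)$ and $\omega(Y,\dot Y)=0$. Because $(\Xi X+\dot X)X^T$ is symmetric, $\Xi X+\dot X$ is orthogonal to $\Xi X$. Hence $\|\dot Y\|_F\le\|\dot X\|_F$.

We have $\|(I+S)^{-1}\|_2\le2$ and $\|UBU^T\|_*\le\|UZ\bar ZU^T\|_*=\alpha^2$. Parts (c) and (a) of lemma 2.3, applied at $X$, therefore give
$$\|\Xi\|_2\le4\beta,\qquad\|\Xi X\|_F^2\le4\beta\alpha^2.$$
In particular $\|R(t)-I\|_2\le8\pi\beta$, and (3.5) holds with $R=R(2\pi)$.

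The same bounds give $\|\dot Y-\dot X\|_F\le C\sqrt\beta\,\alpha$. After integration, $\|Y-X\|_F\le C\sqrt\beta\,\alpha$ as well. Now use
$$\mathcal A(Y)-\mathcal A(X)=\int\big[\omega(Y-X,\dot Y)+\omega(X-U,\dot Y-\dot X)\big]\,dt$$
and $\mathcal A(Y)=-\omega(U,RU)$. We obtain
$$\|RU-U\|_F\le C\sqrt\beta\,\alpha,\qquad\|\omega(U,RU)-2\pi UBU^T\|_*\le C\sqrt\beta\,\alpha^2.$$
Estimate (3.6) follows from these bounds, lemma 2.3(a) and (b), and (2.1) with $W=RU$ and $V=e^\Omega U$. $\square$

### 3.3 A Dimension-Free Iteration

**Theorem 3.3 (Least total correction).** *There is an absolute constant $C$ such that, for every $n$ and all real $n\times n$ matrices $U,V$ with $\det(UV)>0$,*
$$\tfrac13D(U,V)\le d(U,V)^2\le C\,D(U,V).\tag{3.7}$$
*For every invertible $U$ and every skew-symmetric $\Omega$ with $\|\Omega\|_2\le\pi$,*
$$C^{-1}\|\Omega G+G\Omega\|_*\le d(U,e^\Omega U)^2\le C\,\|\Omega G+G\Omega\|_*.\tag{3.8}$$

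*Proof.* The lower bounds follow from theorem 2.1 and lemma 2.3(d). We prove the upper bounds in three steps.

**Step 1.** Let $\varepsilon\le1/48$ be a small absolute constant, to be fixed below, and suppose $\|\Omega\|_2\le\varepsilon$. Apply lemma 3.1 with $a=1/(8\varepsilon)$ and $b=0$. Then
$$h=j/(4\varepsilon),\qquad j'\le3j/2,\qquad\|H\|_2\le3\varepsilon.$$
Let $Z$ be a symmetric root of $H$. We have $\|S(t)\|_2\le2\sqrt{3\varepsilon}\le1/2$ and $\beta\le3\varepsilon$, so lemma 3.2 applies at $U'$. By (3.4), $\alpha^2=j'/2\pi$ and the first term in (3.6) vanishes. Thus
$$d(U',RU')\le\sqrt{\pi j'},\qquad D(RU',e^\Omega U')\le C\sqrt\varepsilon\,j,$$
with $C$ independent of $\varepsilon$.

The rotation still to be performed is $e^\Omega R^T$. By (3.5), it lies within $77\varepsilon$ of $I$ in the spectral norm. Its principal logarithm $\Omega'$ therefore has norm at most $N\varepsilon$, where $N=128$. Put
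$$U_1=RU',\qquad\Omega_1=\Omega'/N,\qquad j_1=\|\omega(U_1,\Omega_1U_1)\|_*.$$
Lemma 2.3(d) gives $j_1\le C\sqrt\varepsilon\,j/N$. Fix $\varepsilon$ so that the right side is at most $j/(4N^2)$. Together with (3.1) and (2.3), this yields
$$d(U,e^\Omega U)\le C_1\sqrt j+N\,d(U_1,e^{\Omega_1}U_1),\qquad\|\Omega_1\|_2\le\varepsilon,\qquad N\sqrt{j_1}\le\tfrac12\sqrt j,$$
with an absolute constant $C_1$.

**Step 2.** The pair $(U_1,\Omega_1)$ again satisfies the hypothesis of step 1. After $k$ repetitions,
$$d(U,e^\Omega U)\le2C_1\sqrt j+N^k\,d(U_k,e^{\Omega_k}U_k),\qquad N^k\sqrt{j_k}\le2^{-k}\sqrt j.$$
The smallest singular value of $U_k$ never decreases with $k$. Also $\|U_{k+1}\|_F^2\le\|U_k\|_F^2+j_k/(4\varepsilon)$. Thus the matrices $U_k$ and their inverses stay bounded.

Lemma 2.3(c) now gives $\|U_k^{-1}e^{\Omega_k}U_k-I\|_2=O(j_k)$, and (2.2) gives $d(U_k,e^{\Omega_k}U_k)=O(\sqrt{j_k})$. These implied constants may depend on $n$ and $U$, but not on $k$. The remainder therefore tends to zero, and
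$$d(U,e^\Omega U)\le2C_1\sqrt j.$$
For $\|\Omega\|_2\le\pi$, use (2.3) to divide the rotation into $\lceil\pi/\varepsilon\rceil$ equal parts. This proves (3.8).

**Step 3.** Given $U$ and $V$, let $W$ be the minimum correction of $U$ with $W^TW=V^TV$. Then $\|W-U\|_F\le\|V-U\|_F$ and $\omega(U,W)=0$. By (2.1), $D(W,V)\le6D(U,V)$.

Since $\det(WV)>0$, we can write $V=e^\Omega W$ with $\Omega$ skew-symmetric and $\|\Omega\|_2\le\pi$. By (3.8) and lemma 2.3(d), $d(W,V)^2\le C\,D(W,V)$. The triangle inequality finishes the proof. $\square$

### 3.4 The Special Case of Small Angles

In the preceding proof, the inflation may cost far more than the loop. To reach the sharp constant we can afford only a slight inflation, so $H$ may have large eigenvalues. An arbitrary symmetric root could then drive the loop through singular matrices. We avoid this by choosing an approximate root that is nearly real and positive semidefinite.

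**Theorem 3.4 (Sharp constant).** *For every $\tau>0$ there is $\theta_0>0$, depending only on $\tau$, with the following property. For every $n$, every invertible $U$ and every skew-symmetric $\Omega$ with $\|\Omega\|_2\le\theta_0$,*
$$(\pi-\tau)\,\|\Omega G+G\Omega\|_*\le d(U,e^\Omega U)^2\le(\pi+\tau)\,\|\Omega G+G\Omega\|_*.$$

*Proof.* We may assume $0<\theta=\|\Omega\|_2<1$. Theorem 2.1 and lemma 2.3(a) and (b) give
$$d(U,e^\Omega U)\ge\sqrt{\pi(1-\theta)j}-\sqrt{\theta j/2},$$
which proves the lower bound.

For the upper bound, fix an integer $\nu\ge16$, put $\eta=1/\nu$, and assume $\theta\le\eta$. Below, "for small $\theta$" refers to a threshold that depends only on $\eta$. Apply lemma 3.1 with $a=\eta$ and $b=\sqrt{\eta/\theta}$. Then
$$h=3\eta j,\qquad j'\le(1+\eta)j,\qquad\|H\|_2\le1/\eta,\qquad\|H-\bar H\|_2\le\sqrt{\theta/\eta}.$$

The $\nu$ intervals $(\lambda,2\lambda]$ with $\lambda=2^{-l}\eta$, $1\le l\le\nu$, are disjoint. By (3.4), one of them satisfies
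$$2\pi\operatorname{tr}\big(U'H\,\mathbf 1_{(\lambda,2\lambda]}(H)\,U'^T\big)\le\eta j'.\tag{3.9}$$
For each of these values of $\lambda$, fix a continuous function $f$ with $0\le f(x)\le x^{1/4}$ that vanishes on $[0,\lambda]$ and equals $x^{1/4}$ for $x\ge2\lambda$. Use the one selected by (3.9), and put $F=f(H)$, so that $\bar F=f(\bar H)$.

Only finitely many functions $f$ occur, and each is a uniform limit of polynomials on $[0,1/\eta]$. Hence
$$\|F-\bar F\|_2\to0\quad\text{as }\theta\to0,\text{ uniformly in }n,\ U\text{ and }\Omega.\tag{3.10}$$

Let $Z_0$ be a symmetric root of $H\,\mathbf 1_{[0,\lambda]}(H)$, and set
$$Z=Z_0+F\bar F.$$
This matrix is symmetric because $F^T=\bar F$. We have $FZ_0=0$. Conjugating and transposing this identity give $\bar F\bar Z_0=0$ and $Z_0\bar F=0$. Consequently
$$Z\bar Z=g(H)+F(\bar F^2-F^2)F,\qquad g(x)=x\,\mathbf 1_{[0,\lambda]}(x)+f(x)^4.$$
Here $0\le x-g(x)\le x\,\mathbf 1_{(\lambda,2\lambda]}(x)$. Since $f(x)^2\le x/\sqrt\lambda$, we also have $2\pi\|U'F\|_F^2\le j'/\sqrt\lambda$. Using (3.9) and (3.10), we conclude that for small $\theta$,
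$$2\pi\|U'(Z\bar Z-H)U'^T\|_*\le2\eta j',\qquad\|Z\bar Z-H\|_2\le2\eta.$$
In the notation of lemma 3.2 at the base point $U'$, it follows that for small $\theta$,
$$2\pi\alpha^2\le(1+2\eta)j',\qquad\beta\le3\eta,\qquad\|J'-2\pi U'BU'^T\|_*\le2\eta j'.$$

It remains to check the positivity hypothesis of that lemma. The matrix $\operatorname{Re}(F^2)$ is real and positive semidefinite. Since $\|Z_0\|_2\le\sqrt{\eta/2}$, (3.10) gives $\|Z-\operatorname{Re}(F^2)\|_2\le\sqrt\eta$ for small $\theta$. Therefore
$$S(t)\succeq(1-\cos t)\operatorname{Re}(F^2)-2\sqrt\eta\,I\succeq-\tfrac12I.$$

Lemma 3.2 now supplies a rotation $R$ with
$$d(U',RU')\le\sqrt{\pi(1+2\eta)j'},\qquad D(RU',e^\Omega U')\le C\sqrt\eta\,j.$$
Use theorem 3.3 for the remaining distance, and add the inflation cost from (3.1). This gives
$$d(U,e^\Omega U)\le\big(\sqrt\pi+C\eta^{1/4}\big)\sqrt j.$$
Choosing $\eta$ in terms of $\tau$ completes the proof. $\square$

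**Remark 3.** Only the largest rotation angle has to be small. The number of rotated planes is arbitrary, and the cycle may be much longer than the distance from $U$ to the singular matrices.

## 4 Applications to Optimal Transport and Ensemble Corrections

Take $U=P^{1/2}$ and $V=UT^T$. A chain from $U$ to $V$ is a finite sequence of optimal transport maps between nondegenerate centered Gaussians, starting at $\mathcal N(0,P)$, whose composition is $x\mapsto Tx$. Its length is the sum of the $W_2$ distances traveled. Theorem 3.3 thus gives the cost of the factorizations whose existence was proved by Ballantine (1968), when the number of factors is left free.

**Corollary 4.1 (Realizing a linear map by optimal transport).** *Let $P$ be SPD, $\det T>0$ and $x\sim\mathcal N(0,P)$. The infimum $\ell$ of the lengths of such sequences satisfies*
$$\ell^2\asymp\mathbb E|Tx-x|^2+\big\|P^{1/2}(T-T^T)P^{1/2}\big\|_*,$$
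*with absolute constants.*

Next suppose that an ensemble receives several consecutive minimum corrections in one fixed norm, for instance when observations are assimilated one at a time. Let the chain have length $\ell$ and lead from $U$ to $V$. Let $W$ be the direct minimum correction of $U$ to the same final second moments, so that $d(W,V)\le2\ell$.

Write $V=e^\Omega W$ with $\|\Omega\|_2\le\pi$, and put $J=\omega(W,\Omega W)$. In an eigenbasis of $WW^T$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$,
$$\|V-W\|_F^2\le\|\Omega W\|_F^2=\sum_{p<q}\frac{J_{pq}^2}{\lambda_p+\lambda_q}.$$
Combining this with (3.8) gives the following.

**Corollary 4.2 (Size of the non-transitivity).** *In this setting, for $n\ge2$,*
$$\|J\|_*\le C\ell^2,\qquad\|V-W\|_F\le\frac{C\ell^2}{\sqrt{\lambda_{n-1}+\lambda_n}}.$$
*Conversely, for every skew-symmetric $\Omega$ with $\|\Omega\|_2\le\pi$, some chain of length at most $\|W-U\|_F+C\|\omega(W,\Omega W)\|_*^{1/2}$ leads from $U$ to $e^\Omega W$.*

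The spurious change is thus at most quadratic in the total correction, regardless of the number of steps and of the dimension. A single nearly degenerate direction does not spoil this bound.

## 5 Conclusions

For real matrices and SPD targets, we have determined the cost of repeated minimum correction up to absolute constants, in every dimension and at every base point. The squared cost of a cycle is governed by the nuclear norm of the angular momentum of its holonomy. The proportionality constant tends uniformly to $\pi$ for small angles. For rotations in principal planes by angles below $\theta_*$, the cost and a shortest path are explicit.

We have not obtained a closed form for arbitrary base points and angles, and the constant in theorem 3.3 is far from optimized. Our construction also does not bound the number of corrections. Whether a fixed number of them can achieve (3.7) in all dimensions is left open.
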